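# A Short Regret Proof for Safe Exploration via Policy Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Wendl et al. (2026) states that their algorithm SOOPER has cumulative regret $O(\Gamma_{N\log N}^{7/2}\sqrt N)$ and meets an expected-cost constraint in every episode. We give a short proof of the regret bound for the unchanged algorithm, with exponent $5/2$ in place of $7/2$. The safety claim cannot be proved as stated: it fails on a one-dimensional instance that satisfies all the hypotheses. One additional test during rollouts restores it, and the same regret proof covers the amended algorithm.

## 1 Introduction

An agent that learns on a physical system has to respect constraints before it knows the dynamics. SOOPER (Wendl et al., 2026) approaches this problem with a conservative policy prior. An optimistic planner proposes actions, a pessimistic test screens them, and the prior takes over at the first rejection. Theorem 2 of that paper asserts both sublinear regret and safety throughout learning.

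The original analysis has thirteen lemmas. It splits the regret in two, expresses one part through distances between actions, converts those distances into model uncertainty, and recombines two comparison policies. We observe that the planner already receives an exploration bonus for the proposal that gets rejected. A rejection of the optimal policy signals large uncertainty, so this bonus can pay for *all* the reward that is lost. The usual optimism argument then applies.

**Our contribution.**

- First, we prove regret $O(\Gamma_{N\log N}^{5/2}\sqrt N)$ for SOOPER with its original test, objective and weights. The proof has five short lemmas. It uses no regret decomposition, performance-difference lemma or Lipschitz estimate.
- Next, we show that the safety half of the original theorem is false, so we do not prove that theorem verbatim. We prove both halves after adding one test, which we call the *guard*.
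- Finally, we spell out two conditions that the original statement leaves implicit: the margin in the algorithm's bonus weight is positive, and the planner searches the problem's class of bounded-density policies. Without either one, regret can be linear.

## 2 Related Works

**Optimism.** Our Lemma 1 is a simulation lemma in the sense of Kearns & Singh (2002). Its use with Gaussian noise follows Kakade et al. (2020). Optimism through an uncertainty bonus on the mean model, and logarithmically growing episodes, are due to Sukhija et al. (2025). The final summation is the standard one based on Srinivas et al. (2010).

**Fallback policies.** Wagener et al. (2021) plan in an MDP that terminates when a backup policy intervenes. Wendl et al. (2026) give the only analysis of SOOPER known to us. We keep two of their ideas: a margin turns rejections into uncertainty, and a Gaussian prior dominates every policy of bounded density. We use none of their lemmas. Vignola et al. (2026) study a different, sampling-based algorithm and bound its sample complexity.

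**Cost budgets.** Constraints on realized cost (Sootla et al., 2022; McMahan & Zhu, 2023) are known to differ from constraints on expected cost, and our Example 2 is an instance of this. Hamel-De le Court et al. (2025) and Brahmanage & Kumar (2026) track budgets that account for random transitions. Our guard is in the same spirit.

## 3 Problem Setting

**Constrained Markov decision processes.** States lie in $\mathbb R^{d_S}$ and actions in a compact set $\mathcal A$ of positive volume. With $z_t=(s_t,a_t)$, the system evolves as
$$s_{t+1}=f(z_t)+\omega_t,\qquad s_0\sim\rho_0 .$$
The reward $r\in[0,R_{\max}]$ and cost $c\in[0,C_{\max}]$ are known. The discount is $\gamma\in(0,1)$, and we put $H=1/(1-\gamma)$ and $c_{<t}=\sum_{j<t}\gamma^jc(z_j)$. For a bounded function $\psi$, let $J_\psi(\pi)=\mathbb E\sum_t\gamma^t\psi(z_t)$ under the true dynamics, with value functions $V^\pi_\psi$ and $Q^\pi_\psi$.

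The policy class $\Pi$ consists of the stationary policies with density at most $p_{\max}$. The target $\pi^*\in\Pi$ maximizes $J_r$ subject to $J_c\le d$. Like the original paper, we take measurability and the existence of maximizers for granted.

**Assumption 1 (Gaussian noise).** The $\omega_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$.

**Assumption 2 (Regularity).** Each coordinate of $f$ has norm at most $B$ in the RKHS of a nonzero kernel $k$ with $k(z,z)\le k_{\max}$.

In particular $\|f(z)\|\le B\,b_{\max}$, where $b_{\max}=\sqrt{d_Sk_{\max}}$.

**Probabilistic world models.** Episode $n\le N$ records $T_n=\lceil\log n/\log(1/\gamma)\rceil$ transitions. Let $\mu_n,\sigma_n$ be the coordinatewise Gaussian process posterior mean and standard deviation given the earlier episodes, and let $b_n=\|\sigma_n\|\le b_{\max}$. The maximal information gain is
$$\Gamma_M=\sup_{x_1,\dots,x_M}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_i,x_j)]_{i,j}\big).$$
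Repeating one point shows that $\Gamma_M=\Omega(\log M)$.

Let $\mathcal F_n$ contain the dynamics $\tilde f$ with $|\tilde f-\mu_j|\le\beta_j\sigma_j$ for all $j\le n$. As in the original theorem, we assume that the model is *well calibrated*, with nondecreasing widths of the order given by Chowdhury & Gopalan (2017):
$$\beta:=\beta_N=\Theta\big(\Gamma_{N\log N}^{1/2}\big),\qquad \mathbb P(\mathcal E)\ge1-\delta/2,\qquad \mathcal E:=\{f\in\mathcal F_n\text{ for all }n\le N\}.$$
The other half of $\delta$ pays for a concentration step, which the original proof also needs. Constants in asymptotic notation depend on the instance and on $\delta$, but not on $n$, $N$ or the data.

**Policy priors.** Write $V=V_c^{\hat\pi}$ and $Q=Q_c^{\hat\pi}$ for the true cost values of the prior $\hat\pi$.

**Assumption 3 (Policy prior).** Each $\hat\pi(\cdot|s)$ is a Gaussian of variance $\sigma_a^2$, centered in $\mathcal A$ and truncated to $\mathcal A$. Moreover, $V\le V_c^{\pi^*}$.

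Let $u\in\Pi$ be the uniform policy and $K=\exp(\operatorname{diam}(\mathcal A)^2/2\sigma_a^2)$. Any two values of $\hat\pi(\cdot|s)$ are within a factor $K$. Hence, with $C=Kp_{\max}\operatorname{vol}(\mathcal A)$,
$$u/K\le\hat\pi\le Ku,\qquad \pi\le C\hat\pi\quad\text{for all }\pi\in\Pi. \tag{1}$$
The original paper also assumes Lipschitz continuity and feasibility of $\hat\pi$ under all initially plausible models. Our proofs use neither.

**The margin.** Wendl et al. (2026, proof of Lemma 6) introduce
$$\delta_c=\inf\Big(d-c_{<t}-\gamma^t\,\mathbb E_{a\sim\pi^*(\cdot|s_t)}Q(s_t,a)\Big),$$
with the infimum over $t>0$ and histories, which we take to be those of $\pi^*$. They treat it as positive, and their bonus weight divides by it.

**Assumption 4 (Margin).** $\delta_c>0$.

Put $d'=d-\delta_c$. Since $Q\ge0$, the total discounted cost of $\pi^*$ is almost surely at most $d'$. Condition on the history up to $s_t$ or $z_t$, and use $V\le V_c^{\pi^*}$, which also gives $Q\le Q_c^{\pi^*}$. Almost surely under $\pi^*$,
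$$c_{<t}+\gamma^tV(s_t)\le d'\quad\text{and}\quad c_{<t}+\gamma^tQ(z_t)\le d'\qquad\text{for all }t\ge0. \tag{2}$$
Gaussian densities are positive, so changing the dynamics does not change the null sets of finite trajectories. Thus (2) also holds when $\pi^*$ is run on $\mu_n$.

## 4 SOOPER and Its Guarantees

**Online cost tracking.** Let $Q_n$ and $V_n$ be the value functions of $\hat\pi$ on the model $\mu_n$ for the penalized cost $c+\lambda_pb_n$, where
$$\lambda_p=\max\{C_{\max},k_{\max}\}\,\gamma H(1+\sqrt{d_S})\,\beta/\sigma .$$
SOOPER rejects a proposed pair $z_t$ if
$$c_{<t}+\gamma^tQ_n(z_t)\ge d. \tag{3}$$
From then on it draws all actions from $\hat\pi$, starting with a fresh action at $s_t$.

Throughout, $(z_t)$ denotes the run of a policy $\pi$ in which every proposal is executed, and $\tau\le\infty$ is its first rejection time. The deployed policy $\bar\pi$ produces a run $(\bar z_t)$ that agrees with $(z_t)$ before $\tau$ and follows $\hat\pi$ from $s_\tau$. Terms containing $\gamma^\tau$ vanish when $\tau=\infty$. The symbols $\mathbb E_f$ and $\mathbb E_{\mu_n}$ indicate the dynamics.

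**The guard.** Test (3) averages over the next state. It lets the agent spend the slack after favorable noise, although that slack was needed to offset unfavorable noise. To correct this, estimate the expected overshoot caused by a proposal:
$$e_t=\mathbb E_\omega\Big[\big(c_{<t+1}+\gamma^{t+1}V_n(\mu_n(z_t)+\omega)-d'\big)^+\Big]+\gamma^t\lambda_pb_n(z_t).$$
This uses only quantities that SOOPER already requires. *Guarded* SOOPER rejects $z_t$, in planning and in deployment, if (3) holds or if
$$e_0+\dots+e_t>\delta_c. \tag{4}$$

**Theorem 1 (Safety guarantee).** *Under Assumptions 1–4 and on the event $\mathcal E$, the guarded rollout of any policy $\pi$ satisfies $J_c(\bar\pi)\le d$ in every episode.*

**Planning.** Simulated runs terminate at $\tau$. The terminal reward is $\underline V_n(s_\tau)$, the infimum over $\mathcal F_n$ of the prior's reward value. Every step, including the terminating one, earns a bonus. The objective of Wendl et al. (2026, Equations 6–9) is therefore
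$$\pi_n\in\arg\max_{\pi\in\Pi}G_n(\pi),\qquad G_n(\pi)=\mathbb E_{\mu_n}\Big[\sum_{t<\tau}\gamma^tr(z_t)+\gamma^\tau\underline V_n(s_\tau)+\lambda W\Big],\qquad W=\sum_{t\le\tau}\gamma^tb_n(z_t).$$
Their weight is $\lambda=\lambda_{\rm explore}+\lambda_{\rm expand}$, where $0\le\lambda_{\rm explore}=O(\beta)$ and $\lambda_{\rm expand}$ is a positive constant times $(2+\lambda_p)^2\lambda_p/\delta_c$. We use only that $\lambda=\Theta(\beta^3)$.

**Theorem 2 (Cumulative regret).** *Suppose Assumptions 1–4 hold and the model is well calibrated. With probability at least $1-\delta$, SOOPER, with or without the guard, satisfies*
$$R(N)=\sum_{n=1}^N\big(J_r(\pi^*)-J_r(\bar\pi_n)\big)\le O\big(\Gamma_{N\log N}^{5/2}\sqrt N\big).$$
*With the guard, $J_c(\bar\pi_n)\le d$ holds for all $n\le N$ on the same event.*

**Proof sketch.** By (2), $\pi^*$ is rejected only if uncertainty is large along its own run or along the prior's continuation. In the first case the bonus exceeds any possible return. In the second case the uncertainty is visible after one step from anywhere, because $f$ is bounded and the noise is Gaussian. Either way we obtain optimism, up to the uncertainty that the deployed policy collects. The information gain bounds the latter. The appendices give the full proofs.

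## 5 Counterexamples

**Setup.** Take scalar states, $\mathcal A=[0,1]$, $f=0$, $s_0=0$, $\sigma=100$, $\gamma=1/2$ and $p_{\max}=100$. Let
$$g(s)=\min\{s^+,1\},\qquad h(a)=\min\{a,1/2\}.$$
The states $s_1,s_2,\dots$ are i.i.d., with $0.49\le\mathbb P(s_1\ge1)\le\mathbb Eg(s_1)\le0.5$. Center the prior at $0$, with variance so small that $\mathbb E_{\hat\pi}h\le0.005$. Use the kernel $k(z,z')=\varepsilon^2\varphi(a)\varphi(a')$ with $\varphi=\mathbf 1_{[1/2,1]}$. It has rank one, so $\Gamma_M=O(\log M)$. No example uses the guard.

**Example 1: the original test is unsafe.** Let $r=0$, $c=g(s)+h(a)$ and $d=1.1$. Let $\pi^*$ be uniform on $[0,0.01]$. Then $V\le V_c^{\pi^*}$, and the total cost of $\pi^*$ never exceeds $1.02$, so $\delta_c\ge0.08$. The prior costs at most $1.01$ under any dynamics, and $f,r,c$ are Lipschitz. Every original hypothesis holds.

Fix $N\ge2$ and choose $\varepsilon$ so small that $\lambda_p\varepsilon\le0.01$. The first policy is planned without data, so $\mu_n=0$, $b_n=\varepsilon\varphi$ and $Q_n\le c+0.53$. The planner maximizes $\mathbb E\sum_{t\le\tau}2^{-t}\varphi(a_t)$.

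Let $\tau^\circ$ be the rejection time of the policy that is uniform on $[1/2,1]$. This policy earns $\sum_{t\le\tau^\circ}2^{-t}$. On the same states, any other policy faces identical tests until it first proposes an action below $1/2$. If that happens at time $j\le\tau^\circ$, it earns at most $\sum_{t\ne j}2^{-t}=\sum_{t\le j}2^{-t}$. This is never better, and it is strictly worse if $j<\tau^\circ$. Hence *every* maximizer almost surely executes $a_t\ge1/2$ for all $t<\tau^\circ$.

The left side of (3) is at most $1.03$ at time $0$. At time $1$ it is at most $0.5+1.03/2<d$ whenever $s_1\le0$. Both proposals are then accepted, so
$$J_c(\bar\pi_n)\ge\mathbb Eg(s_1)+\tfrac12+\gamma\,\mathbb P(s_1\le0)\cdot\tfrac12\ge1.115>d.$$
This contradicts Theorem 1 and the safety half of Theorem 2 of Wendl et al. (2026). The faulty step is Case 1 in the proof of their Lemma 1, which treats the random switching time as a fixed time.

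One could instead let the infimum defining $\delta_c$ range over the histories of all policies. Then $\delta_c>0$ would mean that no trajectory can exceed the budget. Under that reading safety is automatic, and our Theorem 2 gives the entire original statement without the guard.

**Example 2: strict feasibility does not replace the margin.** Let $r=h(a)$, $c=g(s)$ and $d=0.6$, with $\pi^*$ uniform on $[1/2,1]$. All policies have the same cost value, and $J_c\le0.5<d$. For small $\varepsilon$ the prior is feasible under all initially plausible models.

With probability at least $0.24$ we have $s_1,s_2\ge1$. The left side of (3) is then at least $3/4$ at time $2$, so the prior acts at that time. Each episode has regret at least $0.24\cdot\frac14\cdot0.495$, whatever the bonus weights.

**Example 3: the planner needs a density bound.** Let $r=h(a)$, $c=0$, $d=\delta_c=1$ and $\varepsilon=1$, and replace $\varphi$ by $\mathbf 1_{\{0\}}$. Allow the planner to use point masses. For large $N$ we have $\lambda_p,\lambda>2$, so action $0$ is rejected at times $0$ and $1$.

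Proposing it at time $0$ earns at least $\lambda$, while any other start earns at most $1+\lambda/2$. The planner therefore triggers the prior at once. The prior almost surely never plays $0$, so the model never changes, and every episode has regret at least $0.99$.

## 6 Conclusion

The regret bound of SOOPER follows from a single optimism inequality, while safety requires an additional test. Two limitations remain. The margin is a strong condition, since it keeps $\pi^*$ within budget on almost every trajectory. Also, Theorem 2 is asymptotic, like the original statement. Our argument applies once $\beta_N$ passes a threshold that is exponential in the instance parameters, so the hidden constant can be very large.

## A Safety Guarantee

Up to and including Lemma 4, we fix an episode with $f\in\mathcal F_n$ and write $\mu,b,G$ for $\mu_n,b_n,G_n$. Put $L=\gamma H\beta/\sigma$, so that $\lambda_p\ge LC_{\max}$. Pinsker's inequality gives
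$$\mathrm{TV}\big(\mathcal N(f(z),\sigma^2I),\,\mathcal N(\mu(z),\sigma^2I)\big)\le\|f(z)-\mu(z)\|/\sigma\le\beta b(z)/\sigma. \tag{5}$$

**Lemma 1.** *Run one policy on $f$ and on $\mu$ from the same start. Let $\tau\le\infty$ be a stopping time of $(z_t)$, and let $X=\sum_{t\le\tau}\gamma^tx_t$, where $x_t\in[0,M]$ is a function of $z_0,\dots,z_t$. Then*
$$|\mathbb E_fX-\mathbb E_\mu X|\le LM\,\mathbb E\sum_{t<\tau}\gamma^tb(z_t),$$
*where the last expectation may be taken under either dynamics.*

*Proof.* While the two runs agree, give them the same action and couple their next states maximally. The values of $X$ differ only if the runs first separate in the transition out of some $z_t$ with $t<\tau$. They then differ by at most $\gamma^{t+1}HM$. By (5), this event has probability at most $(\beta/\sigma)\,\mathbb E[\mathbf 1_{t<\tau}b(z_t)]$, computed along either run. Sum over $t$. ∎

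Let $U=Q_b^{\hat\pi}\ge b$ be the discounted uncertainty along the prior's true continuation.

**Lemma 2.** *We have $Q\le Q_n\le Q+\kappa U$, where $\kappa=\lambda_p+L(C_{\max}+\lambda_pb_{\max})=O(\beta^2)$.*

*Proof.* Apply Lemma 1 to $\hat\pi$ started at a given pair, with $\tau=\infty$. For the first inequality take $x_t=c(z_t)$, evaluate the error under $\mu$, and use $LC_{\max}\le\lambda_p$. For the second take $x_t=(c+\lambda_pb)(z_t)$ and evaluate the error under $f$. ∎

**Proof of Theorem 1.** Let $Y_t=c_{<t}+\gamma^tV(s_t)$ and $Y_\infty=\lim_tY_t$, so that $J_c(\bar\pi)=\mathbb E_fY_\tau$. The law of $Y_0$ does not depend on the policy, so (2) gives $Y_0\le d'$. Hence, for finite or infinite $\tau$,
$$Y_\tau\le d'+\sum_{t<\tau}(Y_{t+1}-d')^+ .$$
Given $z_0,\dots,z_t$, the summand is a function of $s_{t+1}$ with oscillation at most $\gamma^{t+1}HC_{\max}$. By (5), replacing $f$ by $\mu$ changes its mean by at most $\gamma^t\lambda_pb(z_t)$. Since $V\le V_n$ by Lemma 2, its conditional mean is at most $e_t$. The event $\{t<\tau\}$ is determined by $z_0,\dots,z_t$, so the guard (4) yields
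$$J_c(\bar\pi)\le d'+\mathbb E_f\sum_{t<\tau}e_t\le d'+\delta_c=d.\qquad∎$$

## B Regret Analysis

**Overview of proof.** Lemma 3 compares the optimal return with the planner's value. Lemma 4 compares that value with the deployed return. Lemma 5 sums the errors over episodes.

**Rejections imply uncertainty.** Run $\pi^*$ on $\mu$. Almost surely on $\{\tau<\infty\}$,
$$\delta_c\le2\kappa\sum_{t\le\tau}\gamma^tU(z_t). \tag{6}$$
Indeed, if (3) causes the rejection, then (2) and Lemma 2 give $\delta_c\le\gamma^\tau(Q_n-Q)(z_\tau)\le\kappa\gamma^\tau U(z_\tau)$. This settles the original algorithm.

If the guard causes it, then $\delta_c<\sum_{t\le\tau}e_t$, and (6) follows from
$$\gamma^{-t}e_t\le\gamma\,\mathbb E_\omega(V_n-V)(\mu(z_t)+\omega)+\lambda_pb(z_t)\le(Q_n-Q)(z_t)+\lambda_pb(z_t)\le2\kappa U(z_t).$$
The first step is (2) at time $t+1$, together with $V\le V_n$. The second uses the Bellman equations of $Q_n$ and $Q$, and (5) applied to $V$. The third is Lemma 2.

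**Optimism.**

**Lemma 3.** *If $\beta$ exceeds a constant depending only on the instance, then*
$$J_r(\pi^*)\le G(\pi_n)+\lambda J_b(\bar\pi_n).$$

*Proof.* We may assume that the right side is below $HR_{\max}$, since otherwise there is nothing to prove.

*(i) The uncertainty one step ahead is small.* Let $D=Bb_{\max}+\beta d/\lambda_p$, which does not depend on $\beta$. Define
$$m(x)=\mathbb E_{\omega,\,a\sim u}\,b(x+\omega,a),\qquad m_*=\inf_{\|x\|\le D}m(x).$$
We always have $\|f(z)\|\le D$. If $z_0$ is accepted, then $\lambda_pb(z_0)\le Q_n(z_0)<d$, so also $\|\mu(z_0)\|\le D$.

Let $p$ be the probability that the first proposal of $\pi_n$ is accepted. The policy $\pi'=(\pi_n+u)/2$ lies in $\Pi$. It passes time $0$ with probability at least $p/2$, and $\pi'\ge u/2$. Its bonus at time $1$ alone gives
$$G(\pi_n)\ge G(\pi')\ge\lambda\gamma p\,m_*/4 .$$
With probability $1-p$ the deployed policy follows the prior from the start, so (1) gives $J_b(\bar\pi_n)\ge\gamma(1-p)m_*/K$. Together these bounds give $\lambda\gamma m_*/(4K)\le HR_{\max}$, that is, $m_*=O(\beta^{-3})$.

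*(ii) So is the uncertainty along the prior.* The likelihood ratio of $\mathcal N(x,\sigma^2I)$ to $\mathcal N(y,\sigma^2I)$ has fourth moment $e^{6\|x-y\|^2/\sigma^2}$ under the latter. For $\|x\|,\|y\|\le D$, Hölder's inequality gives
$$m(x)\le e^{6D^2/\sigma^2}\,b_{\max}^{1/4}\,m(y)^{3/4}.$$
Take the infimum over $y$ and use $\hat\pi\le Ku$. For every $z$,
$$U(z)\le b(z)+HK\sup_{\|x\|\le D}m(x)=b(z)+O(\beta^{-9/4}).$$

*(iii) The bonus pays for a rejection.* Run $\pi^*$ on $\mu$. On $\{\tau<\infty\}$, inequality (6) now gives $\delta_c\le2\kappa W+O(\beta^{-1/4})$. For large $\beta$ this forces $W\ge\delta_c/(4\kappa)$. Since $\lambda=\Theta(\beta^3)$, $\kappa=O(\beta^2)$ and $L=O(\beta)$, for large $\beta$ we have almost surely
$$\gamma^\tau HR_{\max}\le\lambda W/2,\qquad LHR_{\max}\le\lambda/2 .$$
The variable $X=\sum_{t<\tau}\gamma^tr(z_t)+\gamma^\tau HR_{\max}$ dominates the total discounted reward. By Lemma 1 and $\underline V_n\ge0$,
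$$J_r(\pi^*)\le\mathbb E_fX\le\mathbb E_\mu\big[X+LHR_{\max}W\big]\le\mathbb E_\mu\Big[\sum_{t<\tau}\gamma^tr(z_t)+\lambda W\Big]\le G(\pi^*)\le G(\pi_n).\qquad∎$$

**From planning to deployment.** Let $S_n=J_{b_n^2}(\bar\pi_n)$. By Cauchy–Schwarz, $J_b(\bar\pi_n)\le\sqrt{HS_n}$.

**Lemma 4.** $G(\pi_n)\le J_r(\bar\pi_n)+O(\beta^4)\sqrt{S_n}$.

*Proof.* Apply Lemma 1 to the planner's payoff, with $M=HR_{\max}+\lambda b_{\max}$. Since $f\in\mathcal F_n$, we have $\underline V_n\le V_r^{\hat\pi}$, and therefore
$$G(\pi_n)\le J_r(\bar\pi_n)+(\lambda+LM)\,\mathbb E_fW,\qquad\lambda+LM=O(\beta^4).$$
The accepted proposals contribute at most $J_b(\bar\pi_n)\le\sqrt{HS_n}$ to $\mathbb E_fW$.

For the rejected one, condition on a history $\mathcal H=(z_0,\dots,z_{t-1},s_t)$ with $\tau\ge t$. Let $q$ be the conditional probability of rejection at time $t$. Cauchy–Schwarz and (1) give
$$\mathbb E[\mathbf 1_{\tau=t}\,b(z_t)\mid\mathcal H]^2\le q\,\mathbb E_{a\sim\pi_n}b(s_t,a)^2\le Cq\,\mathbb E_{a\sim\hat\pi}b(s_t,a)^2=C\,\mathbb E[\mathbf 1_{\tau=t}\,b(\bar z_t)^2\mid\mathcal H].$$
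By Jensen's inequality, the rejected proposal contributes at most $\sum_t\gamma^t\sqrt{C\,\mathbb E_fb(\bar z_t)^2}\le\sqrt{CHS_n}$. ∎

**Summing over episodes.**

**Lemma 5.** *With probability at least $1-\delta/2$, we have $\sum_{n\le N}S_n=O(\Gamma_N)$.*

*Proof.* Let $x_n$ be the recorded pair of episode $n$ at which $b_n$ is largest, and put $X_n=b_n(x_n)^2/b_{\max}^2\in[0,1]$. An empty episode contributes no point and has $X_n=0$. Let $\bar X_n$ be the mean of $X_n$ given the earlier episodes. Since $\gamma^{T_n}\le1/n$,
$$S_n\le Hb_{\max}^2(\bar X_n+1/n).$$

Let $v_n$ be the posterior variance at $x_n$ given only the earlier selected points. Discarding data increases variance, so concavity of the logarithm gives
$$X_n\le\frac{v_n}{k_{\max}}\le\frac{\log(1+v_n/\sigma^2)}{\log(1+k_{\max}/\sigma^2)}.$$
Taking successive Schur complements gives $\sum_n\log(1+v_n/\sigma^2)=\log\det(I+\sigma^{-2}[k(x_i,x_j)])\le2\Gamma_N$ (Srinivas et al., 2010, Lemma 5.3). Hence $\sum_nX_n=O(\Gamma_N)$.

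Finally, $e^{-x}\le1-x/2$ on $[0,1]$, so successive conditioning gives $\mathbb E\exp\sum_n(\bar X_n/2-X_n)\le1$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_n\bar X_n\le2\sum_nX_n+2\log(2/\delta).$$
The claim follows because $\sum_{n\le N}1/n=O(\Gamma_N)$. ∎

**Proof of Theorem 2.** With probability at least $1-\delta$, both $\mathcal E$ and the conclusion of Lemma 5 hold. Safety of the guarded algorithm is then Theorem 1.

Since $\beta_N\to\infty$, Lemma 3 applies for all but finitely many $N$. For the exceptions, the bound $R(N)\le NHR_{\max}$ is absorbed in the constant. For all other $N$, Lemmas 3–5 and Cauchy–Schwarz give
$$R(N)\le O(\beta^4)\sum_{n\le N}\sqrt{S_n}\le O(\beta^4)\sqrt{N\sum_{n\le N}S_n}=O\big(\Gamma_{N\log N}^{5/2}\sqrt N\big).\qquad∎$$
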